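# When Kernel Herding Beats Monte Carlo: A Guarantee for Every RKHS Integrand and Tight Smoothness-Dependent Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies kernel herding, which Chen et al. (2010) proposed as a way to integrate functions in a reproducing kernel Hilbert space (RKHS) with error $O(1/n)$. Their assumption fails in infinite dimension, where the guarantee for general kernels has remained the Monte Carlo rate $O(n^{-1/2})$. We determine on which integrands herding is guaranteed to do better, and by how much. First, for every bounded continuous kernel and every fully supported target, herding has error $o(n^{-1/2})$ on each function in the RKHS. Second, we find the exact order of its worst-case error under the standard source and embedding conditions. The rate is slower than Monte Carlo for classes rougher than the RKHS and polynomially faster for smoother ones, and it saturates at $\Theta((\ln n)/n)$. The upper bounds tolerate a constant error in every maximization, while the lower bounds hold for exact herding without ties.

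## 1 Introduction

Replacing a distribution by a few equally weighted points is a basic step in numerical integration, data summarization, and approximate inference. With $n$ independent samples, the integration error of a non-constant function is of order $n^{-1/2}$. *Kernel herding* (Welling, 2009; Chen et al., 2010) is a greedy alternative that often converges much faster in experiments.

Let $P$ be a distribution on a space $X$, let $k$ be a positive semidefinite kernel with RKHS $\mathcal H$, and let $\mu=\int k(x,\cdot)\,dP(x)$. *Standard herding* selects, for $t=0,1,\dots$,
$$
x_{t+1}\in\operatorname*{arg\,max}_{x\in X}\Big\{(t+1)\mu(x)-\sum_{s=1}^{t}k(x_s,x)\Big\}. \tag{1}
$$
The quantity of interest is the integration error
$$
\operatorname{err}_n(f)=\Big|\int f\,dP-\frac1n\sum_{t=1}^n f(x_t)\Big|.
$$
Its supremum over the unit ball of $\mathcal H$ is the maximum mean discrepancy (MMD).

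Chen et al. (2010) obtained $\operatorname{err}_n(f)=O(1/n)$ for all $f\in\mathcal H$ by assuming that $\mu$ is interior to the convex hull of the functions $k(x,\cdot)$. Bach et al. (2012, Proposition 2) showed that this never happens for a continuous kernel on a compact subset of $\mathbb R^d$ if $\mathcal H$ is infinite-dimensional. They noted that only the $O(n^{-1/2})$ bound survives, leaving the observed speed unexplained. We address the resulting question: *for a general kernel, on which integrands does herding beat Monte Carlo, and at what rate?*

### 1.1 Our Contributions

**A guarantee for every integrand in the RKHS.** We prove that $\operatorname{err}_n(f)=o(n^{-1/2})$ for each $f\in\mathcal H$ whenever $k$ is bounded and continuous and $P$ has full support (Theorem 4.2). No symmetry, density bound, compactness, or eigenvalue decay is needed. The result covers, for example, the Gaussian kernel with a Gaussian mixture on $\mathbb R^d$. To our knowledge, it is the first improvement over Monte Carlo for herding with general kernels.

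**Tight smoothness-dependent rates.** We measure the smoothness of integrands by a source exponent $\beta$, where $\beta=1$ corresponds to $\mathcal H$. An embedding exponent $a\in(0,1]$ describes the kernel, and $a=1$ is always admissible. Theorems 4.1 and 5.1 show that the worst-case error of herding has exact order
$$
\rho_n(a,\beta)=
\begin{cases}
n^{-\frac{\beta-a}{2(1-a)}} & \text{if } a\le\beta<1,\\[2pt]
n^{-\frac{\beta+a}{2(1+a)}} & \text{if } 1\le\beta<2+a,\\[2pt]
(\ln n)/n & \text{if } \beta\ge 2+a.
\end{cases} \tag{2}
$$
Thus the RKHS is the dividing line between losing and winning against Monte Carlo. Moreover, no amount of smoothness guarantees $O(1/n)$.

**Consequences for standard kernels.** On the torus, herding with a narrower Gaussian kernel achieves Gaussian MMD $O((\ln n)/n)$ for every density bounded below. In contrast, herding with the $\ell_1$-Laplace kernel can have MMD as large as $n^{-1/2-1/(2d-2)}$ in its own RKHS, although $n^{-1}$ is attainable up to logarithms (Section 5.2).

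### 1.2 Related Work

**Kernel herding.** General analyses give MMD $O(n^{-1/2})$ (Bach et al., 2012; Pronzato, 2021). Grünewälder (2022, Theorem 6) constructed a continuous kernel and an initialization for which the fast rate fails. Faster rates are available for other algorithms, based on discrepancy minimization (Harvey and Samadi, 2014; Dwivedi and Mackey, 2021) or on optimized weights (Huszár and Duvenaud, 2012; arXiv:2612.30488). We keep the greedy rule and the equal weights.

**Greedy sequences in one dimension.** Wirth et al. (2023) proved a fast herding rate for the first-order periodic Sobolev kernel and the uniform target. Brown and Steinerberger (2020) and Kritzinger (2021) studied related sequences. Steinerberger (2022) used the excess of a potential's maximum over its mean to bound that potential for infinitely many $n$; the same quantity is central here. Denktaş (2026a,b) recently reported logarithmic Bernoulli energy and bounded integrated discrepancy for such greedy sequences. These results concern particular one-dimensional kernels.

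**Last iterates of subgradient methods.** Herding is a subgradient method with constant step size (Welling, 2009). We use the suffix-averaging argument of Zhang (2004) and Shamir and Zhang (2013). Its logarithm is necessary for general convex functions (Harvey et al., 2019; Zamani and Glineur, 2023). Our lower bound must also make this loss visible to a smooth integrand while respecting the embedding condition, which calls for a different construction.

**Smoothness scales.** Our source and embedding conditions are centered versions of those used in kernel regression (Fischer and Steinwart, 2020). Kanagawa et al. (2016) transferred quadrature bounds to integrands rougher than the RKHS, and our upper bound for $\beta<1$ is an interpolation argument of that kind. Gains from extra smoothness are known for kernel interpolation (Schaback, 2018). They rest on orthogonality of the residual, which herding lacks.

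## 2 Preliminaries

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$ or of a Euclidean space. Let $\phi(x)=k(x,\cdot)$ and $\psi(x)=\phi(x)-\mu$. For $f\in\mathcal H$, we have $\langle f,\psi(x)\rangle=f(x)-\int f\,dP$.

### 2.1 Problem Setting

An *instance* consists of a separable metric space $X$, a bounded continuous kernel $k$, and a Borel probability measure $P$ with full support. We rescale $k$ so that $\|\psi(x)\|\le1$ for all $x$.

For a sequence $x_1,x_2,\dots$, define the residuals
$$
w_0=0,\qquad w_{t+1}=w_t-\psi(x_{t+1}).
$$
Then $\operatorname{err}_n(f)=|\langle w_n,f\rangle|/n$ for $f\in\mathcal H$.

**Definition 2.1.** Let $\delta\ge0$. The sequence is a *$\delta$-herding sequence* if, for all $t\ge0$,
$$
w_t(x_{t+1})\ge\sup_{x\in X}w_t(x)-\delta .
$$

Maximizing $w_t+b$ for a fixed bounded function $b$ gives such a sequence with $\delta=\sup b-\inf b$. Standard herding has $b=\mu$, and any other initialization corresponds to another $b\in\mathcal H$. Greedy minimization of the MMD has $b=-\|\psi\|^2/2$. Throughout, we set $\sigma=\frac12+\delta$.

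### 2.2 Smoothness Classes

The covariance operator $C=\int\psi\otimes\psi\,dP$ has trace at most one. Let $\lambda_j\in(0,1]$ be its positive eigenvalues and $v_j$ corresponding orthonormal eigenvectors. The functions $e_j=\lambda_j^{-1/2}\langle v_j,\psi(\cdot)\rangle$ have mean zero and are orthonormal in $L^2(P)$.

If $Ch=0$, then $\langle h,\psi(\cdot)\rangle$ vanishes almost surely. By continuity and full support, it vanishes everywhere. Hence every $\psi(x)$ and every $w_t$ belongs to the closed span $\mathcal H_0$ of the $v_j$. For $w\in\mathcal H_0$, put
$$
\|w\|_\beta^2=\sum_j\lambda_j^{\beta-1}\langle w,v_j\rangle^2 .
$$
These norms are non-increasing in $\beta$, and $\|w\|_1=\|w\|$. Hölder's inequality gives
$$
\|w\|_{(1-\theta)\beta_0+\theta\beta_1}\le\|w\|_{\beta_0}^{1-\theta}\,\|w\|_{\beta_1}^{\theta}\qquad(0\le\theta\le1). \tag{3}
$$

**Definition 2.2.** Let $a\in(0,1]$. An instance satisfies the *$(a,B)$-embedding condition* if
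$$
\|\psi(x)\|_a^2=\sum_j\lambda_j^a e_j(x)^2\le B^2\qquad\text{for all }x\in X.
$$

Every instance satisfies the $(1,1)$-embedding condition. For $\beta\ge a$, define
$$
\mathcal F_\beta=\Big\{c_0+\sum_{j\ge1}c_j\lambda_j^{\beta/2}e_j:\ c_0\in\mathbb R,\ \sum_{j\ge1}c_j^2\le1\Big\}.
$$
The embedding condition makes these series converge pointwise, with uniformly bounded partial sums. Since $\langle w_n,v_j\rangle=-\lambda_j^{1/2}\sum_{t\le n}e_j(x_t)$, we have
$$
\sup_{f\in\mathcal F_\beta}\operatorname{err}_n(f)=\frac{\|w_n\|_\beta}{n}. \tag{4}
$$
Up to additive constants, $\mathcal F_1$ is the unit ball of $\mathcal H$. For a Sobolev kernel of order $s$ on the $d$-dimensional torus with uniform $P$, the class $\mathcal F_\beta$ is a Sobolev ball of order $\beta s$, and every $a\in(d/(2s),1]$ is admissible.

## 3 Suboptimality-Loss View of Herding

Our analysis tracks
$$
\ell(w)=\sup_{x\in X}\langle w,\psi(x)\rangle=\sup_{x\in X}w(x)-\int w\,dP .
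$$
Up to sign, this is the objective of Welling (2009). It is also the suboptimality loss of inverse linear optimization, with $\mu$ as the observed decision. Such a loss is non-negative and convex, and the residual $\phi(\hat x)-\mu$ at a maximizer $\hat x$ is a subgradient, whether or not the observed decision is optimal (Sakaue et al., 2025). The forms of these facts used below follow directly from the definition.

### 3.1 $\ell$ Dominates a Weak Norm

**Proposition 3.1.** *Let $w\in\mathcal H_0$. For every bounded measurable $g$ with $\int g\,dP=0$,*
$$
\Big|\int g\,w\,dP\Big|\le\|g\|_\infty\,\ell(w). \tag{5}
$$
*Under the $(a,B)$-embedding condition, $\|w\|_{2+a}\le B\,\ell(w)$.*

*Proof.* The function $\gamma=\sup w-w$ is non-negative and has integral $\ell(w)$. Since $\int gw\,dP=-\int g\gamma\,dP$, inequality (5) follows.

Now take a finite sum $g=\sum_jc_j\lambda_j^{a/2}e_j$ with $\sum_jc_j^2\le1$. The Cauchy–Schwarz inequality gives $\|g\|_\infty\le B$. Also,
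$$
\int e_jw\,dP=\lambda_j^{-1/2}\langle Cv_j,w\rangle=\lambda_j^{1/2}\langle w,v_j\rangle .
$$
Therefore $\big|\sum_jc_j\lambda_j^{(1+a)/2}\langle w,v_j\rangle\big|\le B\ell(w)$. Taking the supremum over $(c_j)$ proves the claim. ∎

### 3.2 $\ell$ Stays Small Along a Herding Sequence

Write $\ell_t=\ell(w_t)$. The next proposition applies the argument of Shamir and Zhang (2013) to approximate subgradients. We record a bound for every suffix because Section 4 uses all time scales.

**Proposition 3.2.** *Every $\delta$-herding sequence satisfies*
$$
\|w_n-w_s\|^2\le2(n-s)(\sigma+\ell_s)\qquad(0\le s\le n), \tag{6}
$$
$$
\frac1m\sum_{t=n-m+1}^{n}\ell_t\le\sigma\Big(2+\ln\frac nm\Big)\qquad(1\le m\le n). \tag{7}
$$
*In particular, $\|w_n\|^2\le2\sigma n$ and $\ell_n\le\sigma(2+\ln n)$.*

*Proof.* We have $\langle w_t,\psi(x_{t+1})\rangle\ge\ell_t-\delta$ and $\langle w_s,\psi(x_{t+1})\rangle\le\ell_s$. Expanding the square gives
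$$
\|w_{t+1}-w_s\|^2\le\|w_t-w_s\|^2+2(\sigma+\ell_s-\ell_t). \tag{8}
$$
Summing over $s\le t<n$ and using $\ell_t\ge0$ yields (6).

For $1\le m\le n+1$, let $A_m$ be the average on the left of (7). Summing (8) over $s\le t\le n$ with $s=n-m+1$ gives $A_m\le\ell_{n-m+1}+\sigma$. In particular, $A_{n+1}\le\sigma$. For $m\ge2$,
$$
(m-1)A_{m-1}=mA_m-\ell_{n-m+1}\le(m-1)A_m+\sigma .
$$
Hence $A_m\le\sigma\big(1+\sum_{i=m}^n1/i\big)$, which implies (7). ∎

### 3.3 Discussion on the Interior Condition

The assumption of Chen et al. (2010) amounts to $\ell(w)\ge r\|w\|$ on $\mathcal H_0$ for some $r>0$. Then $\|w_t\|$ decreases whenever it is large, so it stays bounded.

Proposition 3.1 is a substitute that always holds, but it involves a weaker norm. That norm need not decrease when it is large. This is why we compare residuals at different times, and it is also the source of the logarithm in (2).

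## 4 Theoretical Guarantees for General Kernels

### 4.1 Uniform Guarantee on $\mathcal F_\beta$

**Theorem 4.1.** *Assume the $(a,B)$-embedding condition, and let $\beta\ge a$. There is a constant $c$, depending only on $a,\beta,B,\delta$, such that every $\delta$-herding sequence satisfies*
$$
\sup_{f\in\mathcal F_\beta}\operatorname{err}_n(f)\le c\,\rho_n(a,\beta)\qquad\text{for all }n\ge2 .
$$

*Proof.* By (4), it suffices to bound $\|w_n\|_\beta$.

If $\beta\ge2+a$, Propositions 3.1 and 3.2 give
$$
\|w_n\|_\beta\le\|w_n\|_{2+a}\le B\sigma(2+\ln n). \tag{9}
$$

If $a\le\beta<1$, put $\theta=(\beta-a)/(1-a)$. The triangle inequality gives $\|w_n\|_a\le Bn$. Thus (3) yields $\|w_n\|_\beta\le(Bn)^{1-\theta}(2\sigma n)^{\theta/2}$, as required.

Finally, let $1\le\beta<2+a$ and $\theta=(\beta-1)/(1+a)<1$. Direct interpolation with (9) would lose a logarithmic factor, so we decompose $w_n$ over time scales.

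Let $J=\lceil\log_2n\rceil$ and $s_0=0$. For $1\le j\le J$, apply (7) with $m=\lceil n2^{-j}\rceil$, and let $s_j$ minimize $\ell_t$ over that suffix. Then $s_J=n$, and for $0\le j\le J$,
$$
n-s_j\le n2^{-j},\qquad \ell_{s_j}\le\sigma(j+2).
$$
By (6), $\|w_n-w_{s_j}\|^2\le2\sigma(j+3)n2^{-j}$. Set $\Delta_j=w_{s_{j+1}}-w_{s_j}$. The triangle inequality, Proposition 3.1, and $2\sigma\ge1$ give
$$
\|\Delta_j\|_1\le4\sigma(j+3)\sqrt{n2^{-j}},\qquad
\|\Delta_j\|_{2+a}\le4\sigma(j+3)B .
$$
Since $w_n=\sum_{j<J}\Delta_j$, inequality (3) implies
$$
\|w_n\|_\beta\le4\sigma B^\theta\,n^{(1-\theta)/2}\sum_{j\ge0}(j+3)2^{-j(1-\theta)/2}.
$$
The series converges, and $(1+\theta)/2=(\beta+a)/(2(1+a))$. ∎

### 4.2 Guarantee for Each Integrand

For $\beta=1$, Theorem 4.1 is the known MMD bound. No single integrand attains that bound asymptotically.

**Theorem 4.2.** *For every instance and every $\delta$-herding sequence,*
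$$
\sqrt n\,\operatorname{err}_n(f)\to0\qquad\text{for all }f\in\mathcal H,
$$
*uniformly on norm-compact subsets of $\mathcal H$. Under the $(a,B)$-embedding condition, we also have $\operatorname{err}_n(f)=o(\rho_n(a,\beta))$ for each $f\in\mathcal F_\beta$ with $a\le\beta<2+a$.*

*Proof.* Let $f\in\mathcal F_\beta$ have coefficients $(c_j)$, and split its series after $N$ terms. The first part is a multiple of a member of $\mathcal F_{2+a}$, so its error is $O((\ln n)/n)=o(\rho_n)$. Applying Theorem 4.1 to the remainder gives
$$
\limsup_{n\to\infty}\frac{\operatorname{err}_n(f)}{\rho_n(a,\beta)}\le c\Big(\sum_{j>N}c_j^2\Big)^{1/2}.
$$
Letting $N\to\infty$ proves the second assertion.

The case $a=\beta=B=1$ gives the first assertion for each $f\in\mathcal H$. The maps $f\mapsto\sqrt n\operatorname{err}_n(f)$ are $\sqrt{2\sigma}$-Lipschitz on $\mathcal H$, so their convergence is uniform on compact sets. ∎

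When $X$ is compact, so is $\phi(X)$. This gives a guarantee for compressing kernel density estimates.

**Corollary 4.3.** *If $X$ is compact, then $\sup_{x\in X}\big|\mu(x)-\frac1n\sum_{t\le n}k(x_t,x)\big|=o(n^{-1/2})$.*

## 5 Matching Lower Bounds

Since Definition 2.1 allows inexact maximization, one might hope that exact herding improves on (2). The following theorem shows that it does not.

**Theorem 5.1.** *For all $a\in(0,1]$ and $\beta\ge a$, there exist $B,c,n_0>0$ with the following property. For every $n\ge n_0$, some finite instance with $\|\mu\|\le1/2$ satisfies the $(a,B)$-embedding condition, has a unique maximizer in (1) in each of the first $n$ rounds, and obeys*
$$
\sup_{f\in\mathcal F_\beta}\operatorname{err}_n(f)\ge c\,\rho_n(a,\beta).
$$

The bound on $\|\mu\|$ makes these runs $1$-herding sequences, so Theorem 4.1 applies to them with a constant independent of $n$. The instance in Theorem 5.1 depends on $n$. We can fix both the instance and the integrand at the price of an arbitrarily slowly vanishing factor.

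**Corollary 5.2.** *Let $a\in(0,1]$, $\beta\ge a$, and $\omega_n>0$ with $\omega_n\to0$. There are a compact instance satisfying the $(a,B')$-embedding condition for some $B'$, and a function $f\in\mathcal F_\beta$, for which a run of standard herding has*
$$
\limsup_{n\to\infty}\frac{\operatorname{err}_n(f)}{\omega_n\,\rho_n(a,\beta)}=\infty .
$$

In particular, the little-$o$ in Theorem 4.2 cannot be replaced by any faster universal rate. The proof is in Appendix A.

### 5.1 Proof of Theorem 5.1

We first separate the design of a trajectory from the design of a covariance. A *scheme* consists of vectors $g_1,\dots,g_n\in\mathbb R^D$ and a finitely supported distribution $\pi$ on $\mathbb R^D$ with mean zero and nonsingular covariance $\Lambda$. With $Y=\operatorname{supp}\pi\cup\{g_1,\dots,g_n\}$ and $W_t=-\sum_{s\le t}g_s$, we require
$$
\langle W_t,g_{t+1}\rangle=\max_{y\in Y}\langle W_t,y\rangle\qquad(0\le t<n). \tag{10}
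$$
We call $\langle W_t,y\rangle$ the *score* of $y$, and ties are allowed. Write $|y|_\beta=\|\Lambda^{(\beta-1)/2}y\|$.

**Lemma 5.3.** *Suppose a scheme has $\|y\|<1$ and $|y|_a<B$ for all $y\in Y$. Then there is a finite instance with $\|\mu\|\le1/2$ that satisfies the $(a,B)$-embedding condition, has unique maximizers in the first $n$ rounds of (1), and obeys $\|w_n\|_\beta\ge\frac12|W_n|_\beta$.*

*Proof.* Let $z_0,\dots,z_n$ be an orthonormal basis of $\mathbb R^{n+1}$, and let $0<\eta\le1/2$. Let $X$ consist of the points
$$
\hat g_t=\big(g_t,\ \eta(z_t-z_{t-1})\big)\quad(1\le t\le n)
\qquad\text{and}\qquad
\big(y,\ \pm\eta z_i/2\big)\quad(y\in\operatorname{supp}\pi,\ 0\le i\le n).
$$
Define $P^0$ on the second family by drawing $y\sim\pi$ and, independently, a uniform index and sign. It has mean zero and nonsingular covariance
$$
C^0=\Lambda\oplus\frac{\eta^2}{4(n+1)}I .
$$
Its support therefore spans the space affinely. For each $t$, write $\hat g_t$ as an affine combination of support points, add mass $\zeta$ at $\hat g_t$, and subtract $\zeta$ times the affine coefficients from the support points. For small $\zeta>0$, this gives a mean-zero distribution $P$ with full support on $X$. Its covariance tends to $C^0$ as $\zeta\to0$.

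Take the kernel with feature map $\phi(x)=x+(0,-\eta z_0)$. Then $\mu=(0,-\eta z_0)$ and $\psi(x)=x$. After $\hat g_1,\dots,\hat g_t$ have been selected,
$$
\mu+w_t=(W_t,-\eta z_t).
$$
In $\langle\mu+w_t,x\rangle$, the second component contributes $\eta^2$ for $x=\hat g_{t+1}$ and at most $\eta^2/2$ for any other $x$. By (10), $\hat g_{t+1}$ is the unique maximizer in (1).

Compute the norms with $C^0$ in place of $C$. A point $x$ with first component $y$ then satisfies
$$
\|x\|^2\le\|y\|^2+2\eta^2,\qquad \|x\|_a^2\le|y|_a^2+8(n+1)\eta^{2a},
$$
and $\|w_n\|_\beta\ge|W_n|_\beta$. Powers of a matrix are continuous at positive definite matrices. Choosing $\eta$ small, and then $\zeta$ small, proves the lemma. ∎

*Proof of Theorem 5.1 for $\beta<2+a$.* Set $\varepsilon=1/(6\sqrt n)$, and in $\mathbb R^2$ let
$$
g_1=(1/4,\ \varepsilon),\qquad g_{t+1}=\big((-1)^t/2,\ \varepsilon\big)\quad(t\ge1).
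$$
Then $W_t=((-1)^t/4,-t\varepsilon)$ for $t\ge1$. Under $\pi$, the first coordinate is uniform on $\{\pm1/4\}$. The second is an independent mean-zero variable $\xi\in[-\varepsilon,1/2]$, specified below. All vectors have norm less than one.

At $t=0$, all scores vanish. For $1\le t<n$, the score of $g_{t+1}$ is $1/8-t\varepsilon^2$, and no $g_s$ scores more. Points of $\operatorname{supp}\pi$ score at most $1/16+t\varepsilon^2$. Since $t\varepsilon^2\le1/36$, condition (10) holds.

With $\lambda=\operatorname{Var}\xi$, every $y=(y_1,y_2)\in Y$ satisfies
$$
|y|_a^2\le4+\lambda^{a-1}y_2^2,
\qquad\text{and}\qquad
|W_n|_\beta/n\ge\varepsilon\lambda^{(\beta-1)/2}.
$$

- If $\beta<1$, let $\xi$ be uniform on $\{\pm\varepsilon^{1/(1-a)}\}$. Then $\lambda^{a-1}y_2^2\le1$ and $|W_n|_\beta/n\ge\varepsilon^{(\beta-a)/(1-a)}$.
- If $\beta\ge1$, let $\xi$ take the two values $-\varepsilon$ and $h=\frac12\varepsilon^{(1-a)/(1+a)}$. Then $\lambda=\varepsilon h=\frac12\varepsilon^{2/(1+a)}$ and $|y_2|\le2h$. Hence $\lambda^{a-1}y_2^2\le2$ and $|W_n|_\beta/n\ge2^{-(\beta-1)/2}\varepsilon^{(\beta+a)/(1+a)}$.

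In both cases, Lemma 5.3 with $B=3$ and identity (4) give the claim. ∎

*Proof of Theorem 5.1 for $\beta\ge2+a$.* We build a scheme with $J\asymp\ln n$ stages of geometrically decreasing length. Each stage raises one fixed linear statistic of $W_t$ by one.

**Construction.** Let $m_j=625^j$, and let $J$ be the largest integer with $2\sum_{j=1}^Jm_j\le n$. Define a symmetric $J\times J$ matrix $G$ by
$$
G_{jj}=m_j,\qquad G_{ij}=m_j\big(-2+4\cdot\mathbf 1[i=J]-4\cdot\mathbf 1[i=j+1]\big)\quad(i>j).
$$
Then $|G_{ij}|\le6\min(m_i,m_j)$, and
$$
\sum_{j\ne i}\frac{|G_{ij}|}{\sqrt{m_im_j}}\le12\sum_{l\ge1}25^{-l}=\frac12 .
$$
Hence $G\succeq\frac12\operatorname{diag}(m_j)$. Choose a basis $d_1,\dots,d_J$ of $\mathbb R^J$ with Gram matrix $G$, and let $d_1^*,\dots,d_J^*$ be its dual basis. The dual basis has Gram matrix $G^{-1}$, so
$$
\Big\|\sum_j\alpha_jd_j^*\Big\|^2\le2\sum_j\frac{\alpha_j^2}{m_j}\le\frac{\max_j\alpha_j^2}{312}. \tag{11}
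$$
Put
$$
o=-\sum_jd_j^*,\qquad r_j=\frac{d_j}{m_j}-o .
$$
We have $\langle d_j,o\rangle=-1$ for all $j$. In particular, $\|o\|\ge1/\|d_1\|=1/25$.

For $j<J$, let $u_j$ be the first or second standard basis vector of $\mathbb R^3$ according to the parity of $j$. Let $u_J$ be the third. In $\mathbb R^3\oplus\mathbb R^J$, define
$$
y_j^-=(-2u_j,\ o),\qquad y_j^+=(2u_j,\ r_j).
$$
The sequence $(g_t)$ starts with $n-2\sum_jm_j$ zero vectors. It then runs stages $i=J,J-1,\dots,1$, where stage $i$ repeats the pair $(y_i^-,y_i^+)$ exactly $m_i$ times. Each such pair sums to $(0,d_i/m_i)$.

Under $\pi$, the two components are independent, and the first is uniform on $\{\pm1/4\}^3$. With probability $1/2$, the second is $\pm o$ with a fair sign. Otherwise, it is $\sum_j\xi_jd_j^*$ with independent fair signs $\xi_j$. Thus
$$
\Lambda=\tfrac1{16}I\oplus\Lambda',\qquad \Lambda'=\tfrac12\,o\otimes o+\tfrac12\sum_jd_j^*\otimes d_j^* .
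$$

**Verification of (10).** During the initial zeros, all scores vanish. Just before a pair in stage $i$, the state is $(0,V)$ with $V=-\sum_l\tau_ld_l$. Here $\tau_l=1$ for $l>i$, $\tau_i\in[0,1)$, and $\tau_l=0$ for $l<i$. Define
$$
L=\langle V,o\rangle=\sum_l\tau_l\ge0,\qquad
\Gamma_j=L-\langle V,r_j\rangle=\sum_l\tau_l\Big(2+\frac{G_{lj}}{m_j}\Big).
$$
The coefficient $2+G_{lj}/m_j$ is positive for $l<j$ and equals $3$ for $l=j$. For $l>j$, it equals $4\cdot\mathbf 1[l=J]-4\cdot\mathbf 1[l=j+1]$. Therefore
$$
\Gamma_i=3\tau_i,\qquad \Gamma_j\ge3\ \ (j>i),\qquad \Gamma_j=4(\tau_J-\tau_{j+1})\ge0\ \ (j<i). \tag{12}
$$

At the first step of the pair, every $y_j^-$ scores $L$, and $y_j^+$ scores $L-\Gamma_j\le L$. The second component of a support point has the form $\sum_l\pm d_l^*$, so that point scores at most $\sum_l\tau_l=L$. The zero vector also scores at most $L$. Thus $y_i^-$ is a maximizer.

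At the second step, the state is $(2u_i,V-o)$. Since $\langle o,r_j\rangle=-1/m_j-\|o\|^2$, the score of $y_j^+$ is
$$
L+\|o\|^2+4\langle u_i,u_j\rangle-\Gamma_j+1/m_j .
$$
For $j=i$, this is at least $L+\|o\|^2+1$. No other point scores more:

- If $u_j\ne u_i$, then $y_j^+$ scores at most $L+\|o\|^2+1$.
- If $u_j=u_i$ and $j>i$, then $\Gamma_j\ge\Gamma_i$ and $1/m_j\le1/m_i$.
- If $u_j=u_i$ and $j<i$, then $j+1<i<J$. Thus $\Gamma_j=4$ by (12), and $\Gamma_j-1/m_j\ge3\ge\Gamma_i$.
- The zero vector and all $y_j^-$ score at most $L$.
- By (11), support points score at most $L+1/2+1/312$.

This proves (10).

**The embedding condition.** From $\Lambda'\succeq\frac12d_j^*\otimes d_j^*$, we get $|(0,d_j^*)|_0^2\le2$. From (11), we get $|(0,d_j^*)|_1^2\le2/m_j$. Interpolating as in (3) gives
$$
|(0,d_j^*)|_a\le\sqrt2\cdot25^{-aj}.
$$
Since $\langle d_j,r_i\rangle=1+G_{ji}/m_i$, the second component of every $y\in Y$ is $\sum_j\alpha_jd_j^*$ with $|\alpha_j|\le7$. The first component has norm at most $2$. Consequently,
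$$
\|y\|<3,\qquad |y|_a\le8+7\sqrt2\sum_{j\ge1}25^{-aj}.
$$
The last bound depends only on $a$.

**The final error.** We have $W_n=(0,-\sum_jd_j)$, so $\Lambda W_n=\frac{J+1}2(0,o)$. Let $\beta'=\max(\beta,4)$. We use $\Lambda\preceq I$, then Jensen's inequality together with $\langle o,\Lambda'o\rangle\ge\|o\|^4/2$, to obtain
$$
|W_n|_\beta\ge|W_n|_{\beta'}=\frac{J+1}2\big\langle o,(\Lambda')^{\beta'-3}o\big\rangle^{1/2}
\ge\frac{J+1}2\,\|o\|\Big(\frac{\|o\|^2}2\Big)^{(\beta'-3)/2}.
$$
As $\|o\|\ge1/25$, this is at least $\ln n$ times a positive constant depending only on $\beta$. Dividing all vectors by $3$ preserves (10), brings their norms below one, and multiplies $|\cdot|_\beta$ by $3^{-\beta}$. Lemma 5.3 completes the proof. ∎

Both constructions use a fast oscillation to force choices that worsen a weakly weighted coordinate. The first does this once. The second does it at $\Theta(\ln n)$ time scales, alternating between two oscillation directions, and the effects accumulate along $o$.

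### 5.2 Discussion on Standard Kernels

The upper bounds suggest herding with a kernel rougher than the intended integrands. On the torus, the required amount of roughness is explicit.

**Corollary 5.4.** *Let $X=\mathbb R^d/\mathbb Z^d$, and let $P$ have density $p\ge p_0>0$. Suppose $f=c_0+\int k(\cdot,y)q(y)\,dy$, where $q$ is bounded and $\int q\,dy=0$. Then every $\delta$-herding sequence satisfies*
$$
\operatorname{err}_n(f)\le\frac{\sigma\|q\|_\infty}{p_0}\cdot\frac{2+\ln n}{n}.
$$

*Proof.* We have $n\operatorname{err}_n(f)=|\int w_nq\,dy|$. Apply (5) with $g=q/p$, and then Proposition 3.2. ∎

For the periodic Sobolev kernel of order $\nu$ used by Bach et al. (2012), this covers every periodic $f$ with a bounded derivative of order $2\nu$.

For another example, let $k$ be the periodic Gaussian kernel with Fourier coefficients proportional to $e^{-b_0|m|^2}$. Let $f$ range over the unit ball of the Gaussian RKHS with coefficients $e^{-b|m|^2}$, where $b>2b_0$. By Cauchy–Schwarz, $\|q\|_\infty^2$ is at most a constant times $\sum_me^{-(b-2b_0)|m|^2}<\infty$. Shrinking the bandwidth by any factor greater than $\sqrt2$ thus gives MMD $O((\ln n)/n)$ for the original bandwidth, with a single logarithm in every dimension. This parallels the use of square-root kernels by Dwivedi and Mackey (2021).

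Herding can be far from optimal on the unit ball of its own RKHS, even for a standard kernel. The RKHS of $e^{-\|x-y\|_1}$ on $[0,1]^d$ is the first-order mixed Sobolev space. For every target, low-discrepancy points achieve MMD $n^{-1}(\ln n)^{O(d)}$ in this space (Aistleitner and Dick, 2014). For $d\ge3$, herding does not.

**Proposition 5.5.** *Let $d\ge3$ and $k(x,y)=e^{-\|x-y\|_1}$. For every sufficiently large $n$, there is a target supported on $2^d$ points of $[0,1]^d$ for which standard herding has*
$$
\mathrm{MMD}\ge c_d\,n^{-\frac12-\frac1{2d-2}},
$$
*where $c_d>0$ depends only on $d$. This holds whether (1) is maximized over the support or over $\mathbb R^d$.*

The proof is in Appendix B.

## 6 Conclusion

For every bounded continuous kernel and fully supported target, herding is asymptotically faster than Monte Carlo on each function in the RKHS. We have also determined its worst-case error, up to constants, for every source exponent $\beta$ and embedding exponent $a\le\beta$. The guarantee that replaces $O(1/n)$ in infinite dimension is $\Theta((\ln n)/n)$ on sufficiently smooth integrands.

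These rates are worst-case over instances, so particular kernels and targets may do better. Theorem 4.2 does not assert that the MMD itself is $o(n^{-1/2})$. Proposition 5.5 uses a target that depends on $n$, and it does not decide how greedy sequences behave for the uniform target in several dimensions (Kritzinger, 2021).

## Appendix A: Proof of Corollary 5.2

Choose increasing integers $n_i\ge n_0$ with $\omega_{n_i}\le2^{-i\beta}/i$ for $i\ge1$. Let $(X_i,\phi_i,P_i)$ be the instance of Theorem 5.1 for $n_i$, and let $C_i$ be its covariance. Define
$$
X=\prod_iX_i,\qquad P=\bigotimes_iP_i,\qquad \phi(x)=\bigoplus_i2^{-i}\phi_i(x^{(i)}).
$$
Then $X$ is compact and metrizable, $\phi$ is continuous, $P$ has full support, and $\|\psi\|\le1$. The covariance is $\bigoplus_i4^{-i}C_i$, so $\|\psi(x)\|_a^2\le B^2\sum_i4^{-ia}<\infty$.

The objective in (1) is a positively weighted sum of the objectives of the factors. Hence every coordinate runs standard herding on its own instance. Fix any run. By (4),
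$$
\sup_{f\in\mathcal F_\beta}\operatorname{err}_{n_i}(f)\ge2^{-i\beta}c\,\rho_{n_i}\ge c\,i\,\omega_{n_i}\rho_{n_i}.
$$
For each $n\ge2$, the signed error divided by $\omega_n\rho_n$ is a bounded linear functional of the coefficient sequence $(c_j)\in\ell^2$. The norms of these functionals are unbounded. The uniform boundedness principle supplies the required $f$. ∎

## Appendix B: Proof of Proposition 5.5

Fix distinct odd primes $p_1,\dots,p_d$ with product $Q$. Put $\tau=(2Qn)^{-1/(d-1)}$, and define $\varepsilon$ by $\tanh(\varepsilon/2)=\tau$. For large $n$, we have $\varepsilon\le1$.

Identify $\{0,\varepsilon\}^d$ with $\{\pm1\}^d$, and write $\chi_S(s)=\prod_{i\in S}s_i$ for $S\subseteq[d]$. On these vertices,
$$
k(s,s')=(1+\tau)^{-d}\sum_S\tau^{|S|}\chi_S(s)\chi_S(s').
$$
Take the target
$$
P(s)=2^{-d}\Big(\prod_i(1+s_i/p_i)+2^{-d}\chi_{[d]}(s)\Big),
$$
which is positive because the product is at least $(2/3)^d$. Its moments are
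$$
M_S=\int\chi_S\,dP=\prod_{i\in S}p_i^{-1}+2^{-d}\,\mathbf 1[S=[d]].
$$
After vertices $s^1,\dots,s^t$ have been selected, the objective in (1) is proportional to
$$
\sum_S\tau^{|S|}\alpha_S(t)\chi_S(s),\qquad \alpha_S(t)=(t+1)M_S-\sum_{r\le t}\chi_S(s^r). \tag{13}
$$

**A periodic reference sequence.** Define $s_i^{t+1}=\operatorname{sign}\alpha_{\{i\}}(t)$. Fix $i$, and let $b_t=t-p_i\sum_{r\le t}s_i^r$. Then $p_i\alpha_{\{i\}}(t)=b_t+1$ and
$$
b_0=0,\qquad b_{t+1}=b_t+1-p_i\operatorname{sign}(b_t+1).
$$
By induction, $b_t$ is even, $|b_t|<p_i$, and $b_t\equiv t\pmod{p_i}$. Thus $|\alpha_{\{i\}}(t)|\ge1/p_i$ and $b_{p_i}=0$. Coordinate $i$ therefore has period $p_i$ and mean $1/p_i$.

By the Chinese remainder theorem, $\chi_S$ has mean $\prod_{i\in S}p_i^{-1}$ over any $Q$ consecutive rounds. Hence
$$
\Big|\,t\prod_{i\in S}p_i^{-1}-\sum_{r\le t}\chi_S(s^r)\Big|\le2Q. \tag{14}
$$

**Herding follows this sequence.** Suppose it has done so for $t<n$ rounds. By (14), the terms of (13) with $|S|\ge2$ have total absolute value at most
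$$
3Q\,2^d\tau^2+n\tau^d=3Q\,2^d\tau^2+\frac{\tau}{2Q}<\frac\tau Q
$$
for large $n$. Any vertex other than $s^{t+1}$ loses at least $2\tau/Q$ in the terms with $|S|=1$. So $s^{t+1}$ is the unique maximizing vertex.

Now view the objective $F$ in (1) as a function on $\mathbb R^d$. It vanishes at infinity, and its average over the vertices is positive because $\alpha_\emptyset(t)=1$. It therefore attains a positive maximum. Wherever $x_i\notin\{0,\varepsilon\}$, we have $\partial_i^2F=F$, which excludes a positive maximum. Every maximizer over $\mathbb R^d$ is thus a vertex.

**The error.** Keeping only the term $S=[d]$ in the squared MMD and using (14), we obtain, for large $n$,
$$
\mathrm{MMD}^2\ge2^{-d}\tau^d\Big(2^{-d}-\frac{2Q}n\Big)^2\ge c_d^2\,n^{-d/(d-1)} .
$$
This proves the proposition. ∎
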